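# A Vacancy–Makespan Trade-off with a Phase Transition for Decentralized Multi-Robot Path Planning on Square Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots packed on an $m\times m$ grid, each within distance $d$ of its goal, can be routed in $O(d)$ steps by a central planner. We determine what remains of this guarantee when decisions are local and information travels $c$ cells per step. Suppose that at most $\nu$ cells, chosen in advance, are vacant in the start and goal configurations, and that the planner knows these cells and the bound $d$. Let $2\le d\le m$ and $\nu\le m^2/10$. If $\nu$ is at most a small constant times $dm$, the best worst-case makespan, communication included, is $\Theta(d+m/(c\sqrt{\nu+1}))$. If $\nu$ is at least a large constant times $dm$, it is $\Theta(d+(dm^2/(c^2\nu))^{1/3})$. The two laws do not meet: for fixed $c$ and $d$, a constant factor more vacancies lowers the makespan from $\Theta(m^{1/2})$ to $\Theta(m^{1/3})$. We also give tight bounds for evenly spread vacancies at unknown positions and for random vacancies. Our planners are deterministic, synchronous, and run in polynomial time, with no limit on message size. The lower bounds allow shared randomness and a small constant failure probability.

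## I. Introduction

Grid-based storage systems fill almost every cell of a floor with a movable unit, and some of them are run by controllers that talk only to their neighbors [7]. Each cell left empty costs storage capacity. A designer therefore needs to know how much speed a given number of empty cells buys.

With a central planner, empty cells buy at most a constant factor in the worst case. Yu's SplitAndGroup algorithm [1] rearranges a fully occupied $m\times m$ grid in $O(m)$ steps by *global decoupling*. Demaine et al. [2] and Yu [3] improved this to $O(d)$, where $d$ is the largest start–goal distance, by decomposing a flow that spans the whole grid. At low density, in contrast, conflicts can be settled where they arise. The long-term aim stated in [1] is to understand how the difficulty of planning depends on density between these extremes.

We study this dependence with difficulty measured by the distance over which robots must coordinate. Information moves at a finite speed $c$, and time spent waiting for it counts toward the makespan. In this setting a vanishing fraction of vacant cells has a large effect, which can be determined up to constant factors.

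**Contributions.** Assume $2\le d\le m$, with $d$ known to the planner. We prove the following bounds on the optimal worst-case makespan, where $\gamma<1<C_0$ are absolute constants.

| Vacancies | Makespan |
|---|---|
| at most $\nu\le\gamma dm$, at chosen positions | $\Theta\big(d+m/(c\sqrt{\nu+1})\big)$ |
| at most $\nu$, at chosen positions, $C_0dm\le\nu\le m^2/10$ | $\Theta\big(d+(dm^2/(c^2\nu))^{1/3}\big)$ |
| at least one per $\ell\times\ell$ square, positions unknown, $\ell\ge2$ | $\Theta(d+\min\{\ell,m\}/c)$ |
| independent at random, at a fixed rate | $\Theta(d+\sqrt{\log m}/c)$ |

The first two rows are the main result. They show a jump at $\nu\approx dm$. Their proofs also show that on the order of $m^2/(cd)^2$ vacancies are necessary and sufficient to match the centralized $O(d)$ bound.

One mechanism explains all four rows. Where no vacancy is nearby, the completed fraction of the net transport, suitably defined, must be an integer and cannot change. To get from $0$ to $1$, every neighborhood needs a vacancy for $\Omega(d)$ steps. Vacancies can serve all neighborhoods at once, or they can be reused by sweeping across the grid. A sweep creates a front between finished and unfinished territory, and such a front needs $\Omega(dm)$ vacancies.

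**Organization.** Sec. II reviews related work and Sec. III defines the model. Sec. IV states the main result and constructs the planners. Sec. V proves the matching lower bounds. Sec. VI treats unknown and random vacancies, and Sec. VII concludes.

## II. Related Work

The closest works are [1]–[3]. Later centralized results improve the constants [4], treat polyomino domains [5], and relate makespan to the number of vacancies on other graph families [6]. They do not charge for communication. We use the main theorem of [1] as a subroutine. Our hard instances are a thickened form of its figure-8 graphs, used for a different purpose. The idea of lining up robots at tile boundaries and pushing them through disjoint tunnels is due to [2]; see also [3]. Lemma 5 adapts it to tiles whose populations vary over time.

Decentralized methods include conveyor protocols [7], swap-based algorithms with completeness guarantees [8], priority inheritance [9], and learned policies with local communication [10]. To our knowledge, no matching bounds in terms of the number of vacancies have been published for this setting. Packet routing on meshes with bounded distances has been studied [11], but there a node may hold several packets. Our communication model is Linial's LOCAL model [12] with an adjustable range.

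Three further ideas come from other areas. Our integer invariant is modeled on the index of quantum walks and cellular automata [13], and conserved quantities also give lower bounds for labeling problems on grids [14]. We make the invariant robust to errors by the linearity-testing argument of Blum, Luby, and Rubinfeld [15]. Rounding a real flow to an integer flow piece by piece is a step in the circle-squaring theorem of Marks and Unger [16].

## III. Preliminaries

### A. Multi-Robot Path Planning

Let $G$ be the $m\times m$ grid graph. An *instance* is a set of robots with distinct starts and distinct goals. In one step, each robot waits or moves to an adjacent vertex. Two robots *collide* if they occupy the same vertex or traverse an edge in opposite directions. As in [1], a robot may enter a vertex that is being vacated, so occupied cycles can rotate. A plan *solves the instance within $T$ steps* if it has no collision and every robot is at its goal from time $T$ on.

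The *distance* of an instance is the largest graph distance from a start to the corresponding goal. A robot is *idle* if its start is its goal. We use two kinds of instances.

- For a vertex set $V_0$, the class $\mathcal I(V_0,d)$ consists of the instances of distance at most $d$ whose set of vacant vertices is exactly $V_0$, both at the start and at the goal.
- An instance is *$\ell$-spaced* if every $\ell\times\ell$ subgrid contains a vacancy of the start configuration and a vacancy of the goal configuration. For $\ell>m$ this is no restriction.

### B. Decentralized Planners

A *planner of range $c$*, for an integer $c\ge1$, has a controller at every vertex. A controller knows its coordinates, the time, and the class of instances to be solved. It senses whether its vertex holds a robot and reads that robot's goal. In each step it exchanges messages with the controllers within $L_\infty$ distance $c$ and then directs its robot. Memory and message size are unrestricted. In a randomized planner, all controllers share a random string. On-board controllers are covered, since their state can be handed from vertex to vertex.

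An *$r$-local rule of length $T$* assigns a $T$-step walk to each robot of each instance. The walk may depend only on the robot's start and on the starts and goals of the robots that start within $L_\infty$ distance $r$ of it. We say that the robot *sees* these robots.

**Lemma 1.** *With its random string fixed, the first $T$ steps of a range-$c$ planner form a $3cT$-local rule. Conversely, a range-$c$ planner can execute an $r$-local rule of length $T$ in $T+\lceil r/c\rceil$ steps.*

*Proof.* Extend the planner to all inputs. An undefined instruction means "wait". If several robots share a vertex, its controller senses the one with the lexicographically smallest goal and directs all of them alike. Collision-free runs are unchanged. Information spreads by at most $c+1$ per step and a robot moves by at most $1$, so its walk depends on data within distance $(c+2)T\le3cT$.

For the converse, broadcast for $\lceil r/c\rceil$ steps, compute each walk at its start vertex, and pass the walk along with the robot. ∎

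### C. Basic Tools

A *flow* on a digraph is any real function $x$ on its arcs. Its divergence $\operatorname{div}x$ at a node is outflow minus inflow.

**Fact A** ([1]; also [2, Lemma 2]). *Any two configurations of the same robots on an $a\times b$ grid with $a,b\ge3$ are joined by a collision-free plan of $O(a+b)$ steps, computable in polynomial time.* Vacancies are handled by adding virtual robots.

**Fact B** (flow integrality [17, Ch. 11]). *Given a flow $x$, one can find in polynomial time an integer flow whose value on each arc, and whose divergence at each node, is the floor or the ceiling of that of $x$.* This is the integral circulation theorem, applied after adding a node that absorbs all divergence.

Finally, given a sequence with equally many plus and minus signs, we may repeatedly pair and delete two consecutive opposite signs. Any two pairs of this *bracket pairing* span nested or disjoint intervals.

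## IV. Routing Robots with Few Vacancies

### A. Main Result

Let $T^*(m,\nu,d,c)$ be the least $T$ for which there are a set $V_0$ of at most $\nu$ vertices and a range-$c$ planner that solves every instance in $\mathcal I(V_0,d)$ within $T$ steps.

**Theorem 2.** *There are absolute constants $\gamma,C_0>0$ such that, for all $c\ge1$, $2\le d\le m$, and $0\le\nu\le m^2/10$,*

$$
T^*(m,\nu,d,c)=
\begin{cases}
\Theta\Big(d+\dfrac{m}{c\sqrt{\nu+1}}\Big) & \text{if }\nu\le\gamma dm,\\[3mm]
\Theta\Big(d+\Big(\dfrac{dm^2}{c^2(\nu+1)}\Big)^{1/3}\Big) & \text{if }\nu\ge C_0dm.
\end{cases}
$$

*For every $\nu\le m^2/10$, the first expression is an upper bound and the second is a lower bound. The upper bounds are attained by deterministic polynomial-time planners. The lower bounds also hold for randomized planners that fail with probability at most $\gamma$ on each instance.*

Throughout we assume $m\ge3$, so that all instances are solvable. The two bounds that hold for every $\nu$ give the following.

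**Corollary 3.** *Makespan $O(d)$ is attainable with $\nu=\lfloor m^2/(10c^2d^2)\rfloor$. Makespan at most $Kd$ requires $\nu+1=\Omega(m^2/(K^3c^2d^2))$.*

The first upper bound follows from a stronger statement, in which the vacancies need not be known in advance or be the same at the start and the goal.

**Theorem 4.** *For all $\ell,d\ge1$ there is an $O(d+\min\{\ell,m\})$-local rule of length $O(d)$, computable in polynomial time, that solves every $\ell$-spaced instance of distance at most $d$.*

Both planners rely on two subroutines. The first turns a sequence of integer flows into robot motion. The second rounds flows locally and gathers the rounding errors at a few places, where vacancies absorb them.

### B. From Integer Flows to Robot Motion

Fix an integer $k\ge d$ with $100k\le m$. Cut both axes into intervals with lengths in $[100k,200k)$, using the same partition for both, and call their products *tiles*. In odd rows of tiles, merge tiles $1$ and $2$, tiles $3$ and $4$, and so on. In even rows, merge tiles $2$ and $3$, tiles $4$ and $5$, and so on. The merged pairs and the leftover tiles are the *bricks*. Two bricks that share a tile side are joined by two opposite arcs. A brick has at most six neighbors and hence at most twelve arcs.

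If two tiles touch diagonally, then one of their two rows merges their two columns. So the start and goal of a robot lie in equal or neighboring bricks. For an arc $e=(B,B')$, let $f(e)$ be the number of robots that start in $B$ and end in $B'$. Their goals are within $d$ of the boundary of $B'$, so

$$0\le f(e)\le u:=1200kd. \tag{1}$$

Let $v_0(B)$ be the initial number of vacancies in $B$. A *schedule* is a sequence of integer flows $g^0=0,g^1,\dots,g^n=f$ such that, for all $t$, $e$, and $B$,

$$|g^t(e)-g^{t-1}(e)|\le k,\qquad |g^t(e)|\le k^2,\qquad v_t(B):=v_0(B)+\operatorname{div}g^t(B)\ge0. \tag{2}$$

The values $g^t(e)$ may be negative and need not be monotone in $t$.

**Lemma 5.** *A schedule yields a solution with makespan $n+O(k)$. The walk of each robot is computable in polynomial time from the instance and the schedule within distance $O(k)$ of its start.*

*Proof.* **Layout.** The *core* of a brick is what remains after removing a margin of width $2k$. For each arc, reserve $k$ *belts*. A belt is a straight path of $4k$ vertices that crosses the shared tile side and both margins. In each brick, also reserve $12k$ *stubs*, which are straight paths of $2k$ vertices across its margin. Put the belts at positions $30k+1,\dots,32k$ of their tile side and the stubs at positions $33k+1,\dots,45k$ of one tile side.

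The core vertex next to an end of a belt or stub is a *terminal*. A core has sides at least $96k$ and at most $24k$ terminals, each at least $28k$ from its corners.

Any two disjoint sets of equally many terminals can be matched by vertex-disjoint paths in the core. To see this, number the terminals clockwise from a corner and take the bracket pairing of the two sets. Join a pair $i<j$ by going straight inward from terminal $i$ to depth $j-i$, then clockwise at that depth, and then straight outward to terminal $j$. Depths are below $24k$, so inward segments never meet. Disjoint intervals use disjoint parts of the core, and a nested pair stays shallower than any pair enclosing it.

**Loading.** In brick $B$, fill $\min_t v_t(B)$ vacancies with virtual robots, and put $\rho_t=v_t(B)-\min_{t'}v_{t'}(B)$. By (2), $0\le\rho_t\le24k^2$ and $|\rho_t-\rho_{t-1}|\le12k$. We maintain two invariants at time $t$ of the schedule.

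- Belt $j$ of arc $e$, for $0\le j<k$, has advanced by $\lfloor(g^t(e)+j)/k\rfloor$ positions in the direction of $e$. These numbers sum to $g^t(e)$.
- Stub $j$, for $0\le j<12k$, has its outermost $\lfloor(\rho_t+j)/(12k)\rfloor$ vertices vacant. These numbers sum to $\rho_t$, and all other vertices are occupied.

Use Fact A in every brick to arrange the vacancies for $t=0$. In the same rearrangement, put $\lfloor(f(e)+j)/k\rfloor$ of the robots counted by $f(e)$ on belt $j$ of $e$, as close to the boundary as possible.

**Running.** In one step, each number in the invariants changes by at most $1$. Shift the corresponding belts and stubs by one position. Each shift delivers a robot to a terminal, takes one from a terminal, or does one of each in two different cores. The net outflow of a core through its belts is $v_t-v_{t-1}=\rho_t-\rho_{t-1}$, which equals its net inflow from the stubs. Hence equally many of its terminals receive and lose a robot. Match them by disjoint paths and shift the robots along these paths. All motion follows vertex-disjoint cycles of length greater than two and paths ending at vacancies, so there is no collision.

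**Unloading.** A belt's advance stays in $[-k,k]$. Hence the $2k$ robots initially in its middle never leave it, and only these robots ever cross the brick boundary there. At time $n$, exactly the loaded robots have changed sides. Every real robot is now in its goal brick, and Fact A finishes the plan. Loading and unloading are padded to a common length $O(k)$, and all choices are made brick by brick. ∎

### C. Rounding Flows Locally

Fix $q\ge3$. Group the rows and the columns of tiles, in the same way, into intervals with lengths in $[q,2q)$. Their products are *blocks*. The *region* of a block consists of the bricks whose leftmost tile lies in it. A region is connected, contains its block except possibly for the first column, and has at most eight neighboring regions. Its boundary has at most $12q$ tile sides: $2q$ each at the top and bottom, and $4q$ on each ragged side.

Choose a *root* brick and a spanning tree in each region. Let $\pi_B$ be the unit flow along the tree from the root to $B$.

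**Lemma 6.** *Every flow $x$ on the bricks has an integer rounding $g$, computable in polynomial time, with the following properties.*

1. *$|g-x|\le18$ on every arc, and $g=x$ if $x$ is integral.*
2. *At a brick that is not a root, $\operatorname{div}g$ is the floor or ceiling of $\operatorname{div}x$.*
3. *At a root, $|\operatorname{div}g-\operatorname{div}x|\le17$. The difference is $0$ if $x$ is integral on all arcs touching its region.*
4. *The value $g(e)$ depends only on the values of $x$ on arcs touching the regions of the ends of $e$.*

*Proof.* For equal or neighboring regions $R,R'$, define

$$z_{RR'}=\sum_{e=(B,B'):\,B\in R,\,B'\in R'}x(e)\,(\pi_B+\mathbf 1_e-\pi_{B'}),\qquad \tau_R=-\sum_{B\in R}\operatorname{div}x(B)\,\pi_B .$$

Then $x=\sum z_{RR'}+\sum\tau_R$. Round each summand separately by Fact B, and let $g$ be the sum of the results.

An arc lies in the support of at most $18$ summands. The flow $z_{RR'}$ has divergence only at the two roots, and $z_{RR}$ has none. So at a non-root of $R$ only $\tau_R$ has divergence, and at the root at most $17$ summands do. All summands involving $R$ are integer combinations of the values of $x$ on arcs touching $R$. The four properties follow. ∎

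### D. Vacancies at Rest

*Proof of Theorem 4.* Let $k=2000(d+34)$ and $q=\lceil\ell/(20k)\rceil+2$. If $m<100k$, apply Fact A to the whole grid. Otherwise, assume first that there are at least $q$ tiles per side. Each region then contains $25$ disjoint $\ell\times\ell$ squares, and so at least $25$ vacancies.

Mark $17$ consecutive interior vertices of a row in each root, and treat them one at a time. If the current vertex is occupied, shift the robots along a shortest path from it to a vacancy, staying in the region and avoiding the earlier marked vertices. After $17$ steps all marked vertices are vacant. Do the same to the goal configuration; these steps will be run backward at the end. The remaining instance has distance at most $d+34$, so (1) gives $f\le0.6k^2$.

For $t=0,\dots,k$, let $g^t$ be the rounding of $x^t=(t/k)f$ from Lemma 6. Increments are at most $0.6k+36\le k$, and absolute values are at most $0.6k^2+18\le k^2$. The number $v_0(B)+\operatorname{div}x^t(B)$ is a convex combination of the start and goal vacancy counts of $B$. It is therefore nonnegative, and at least $17$ at a root. By Lemma 6, $v_t(B)\ge0$. So $(g^t)$ is a schedule, and Lemma 5 gives makespan $O(d)$. Every computation uses data within distance $O(qk)=O(d+\ell)$, and here $\ell\le m$.

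If there are fewer than $q$ tiles per side, then $m=O(d+\min\{\ell,m\})$. Treat all bricks as one region $R$ and omit the marking. Only $\tau_R$ has divergence, so property 2 holds at the root as well, and the same argument applies. ∎

For $\nu\ge1$, let $\ell=\lceil m/\lfloor\sqrt\nu\rfloor\rceil$, and let $V_0$ consist of the vertices of $\{1,\dots,m\}^2$ with both coordinates divisible by $\ell$. For $\nu=0$, let $\ell=m+1$. Theorem 4 and Lemma 1 give, for every $\nu$,

$$T^*=O\Big(d+\frac{m}{c\sqrt{\nu+1}}\Big). \tag{3}$$

### E. Vacancies in Motion

A vacancy can travel any distance in one step if a whole line of robots shifts. When its route is fixed in advance, this takes no communication. We use such moves to let each vacancy serve many regions in turn.

**Proposition 7.** *If $\nu\ge25000\,dm$, then $T^*=O\big(d+(dm^2/(c^2\nu))^{1/3}\big)$.*

*Proof.* Let $q=3c$, and let $k$ be the least multiple of $100$ with $q^2k^3\ge60dm^2/\nu$. If $k<10^6d$, then $m/(c\sqrt\nu)=O(d)$ and (3) suffices. Otherwise

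$$500u\le k^2,\qquad q^2k^3\le61dm^2/\nu\le m/400 .$$

It is enough to achieve makespan $O(k)$. Put

$$P=qk^2,\qquad\lambda=12qu,\qquad\sigma=qk/100 .$$

The number $M$ of block columns satisfies $P\le M\le m/(100qk)$. Group the block columns into *sectors* with lengths in $[P,2P)$. Let $\varphi(i)$ be the distance from column $i$ to the nearer end of its sector. In block column $i$, choose each root in tile row $i\bmod q$ of its block, counting from $0$.

**The wave.** For $0\le t\le400k$, define

$$\theta_t(i)=\min\{1,\max\{0,(\sigma t-\varphi(i))/\lambda\}\},\qquad x^t(e)=\theta_t(i)f(e),$$

where $i$ is the block column of the region containing the tail of $e$. Then $x^0=0$, and $x^t=f$ for $t\ge200k$. In one step, $x^t(e)$ changes by at most $u\sigma/\lambda=k/1200$.

Since the start and goal vacancies coincide, $\operatorname{div}f=0$. Consider a region $R$ in column $i$. Among the arcs touching $R$, the flow $x^t$ differs from $\theta_t(i)f$ only on the at most $12q$ arcs entering $R$, and on each by at most $u/\lambda$. Hence $\sum_{B\in R}|\operatorname{div}x^t(B)|\le1$. The flow

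$$y^t=x^t+\sum_B\operatorname{div}x^t(B)\,\pi_B$$

is thus within $1$ of $x^t$. Its divergence is zero off the roots and at most $1$ in absolute value at each root. Its rounding $\hat g^t$ from Lemma 6 is within $19$ of $x^t$, with divergence zero off the roots and at most $18$ in absolute value at each root. Also $\hat g^0=0$, and $\hat g^t=f$ for $t\ge200k$.

Unless

$$\sigma t-\lambda\le\varphi(i)\le\sigma t, \tag{4}$$

the function $\theta_t$ is constantly $0$ or constantly $1$ on columns $i-1,i,i+1$. In that case $y^t=x^t$ is integral on the arcs touching $R$, and the divergence of $\hat g^t$ at its root is $0$. So it suffices to have $18$ vacancies at each root whose column satisfies (4).

**The trains.** In each row of blocks, attach a *train* to each end of each sector. At time $t$, a train has $18$ tokens at the root of each column at distance $o_t,\dots,o_t+\lambda$ from its end. Let $o^*$ be the least multiple of $q$ that is at least half the sector length. Set

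$$o_t=\min\{o^*,\max\{0,\sigma t-\lambda\}\}\quad\text{for }t\le200k,\qquad o_t=o_{400k-t}\quad\text{afterward}.$$

Since $q+\lambda+1\le P/2$, the trains stay in their sector. They cover every column satisfying (4).

Define $V_0$ by leaving one vertex of a root vacant for each token it has at time $0$. Then

$$|V_0|\le36(\lambda+1)M^2/P\le60dm^2/(q^2k^3)\le\nu .$$

A train always moves by a multiple of $q$ columns, so each token can travel within one row of bricks. On each rightward arc within a row, let $H^t$ be the net number of tokens that have crossed it leftward by time $t$. Set $H^t=0$ on the other arcs. Then $H^0=H^{400k}=0$, and $v_0(B)+\operatorname{div}H^t(B)$ is the number of tokens in $B$ at time $t$.

A row of bricks contains the roots of only every $q$-th block column. Counting both trains of a sector, we get

$$|H^t-H^{t-1}|\le36\sigma/q=0.36k,\qquad |H^t|\le36(\lambda/q+1).$$

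**The schedule.** Let $g^t=\hat g^t+H^t$. Its increments are at most $k/1200+38+0.36k\le k$. Its absolute values are at most $u+19+36(12u+1)\le500u\le k^2$. The tokens ensure $v_t\ge0$. Lemma 5 now gives an $O(qk)$-local rule of length $O(k)$, and Lemma 1 executes it in $O(k)$ steps. ∎

## V. Optimality of the Planners

### A. Thick Figure-8 Instances

Fix integers $r\ge T\ge D\ge2$, a set $V_0$ of vacancies, and an $r$-local rule of length $T$. Put

$$w=12r,\qquad J=\{-Dw,\dots,Dw\},\qquad N=|J|,\qquad s=(D+1)w .$$

Let $p=6\lfloor m/(1200r)\rfloor$. Take $p$ consecutive horizontal *strips* and $p$ consecutive vertical strips of $G$, each of width $200r$. They intersect in $p^2$ *windows*. Each window has local coordinates in $(-100r,100r]^2$. The local $y$-axis points up in the lower $p/2$ horizontal strips and down in the others. A window is *free* if it avoids $V_0$.

Each horizontal strip has three *lanes*, whose rows are ordered by local $y$.

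- Lane 1 consists of the $w$ rows among rows $1,\dots,13r$ that contain the fewest vertices of $V_0$.
- Lane 2 consists of rows $2w+1,\dots,3w$.
- Lane 3 consists of rows $4w+1,\dots,6w$.

Consider a free window and integers $x_1+x_2+x_3=0$ with $|x_1|,|x_2|\le w$. Mark the first $|x_i|$ rows of lane $i$ with the sign of $x_i$, and take the bracket pairing of all marked rows. Complete each pair of rows $y<y'$ to a rectangle with vertical sides in columns $\pm(w+y'-y)$. These rectangles are vertex-disjoint and lie in $[-84r,84r]\times[1,72r]$. Rotating each by one position, with positive rows moving right, is a legal step. Call it $\mu(x_1,x_2,x_3)$.

For $a,b\in J$, write $a=a_1+\dots+a_D$ and $b=b_1+\dots+b_D$ as *balanced* sums, meaning that the integer terms of a sum differ by at most $1$. Order the $a_j$ increasingly and the $b_j$ decreasingly, so that $\sum(a_j+b_j)$ is also balanced. The *figure-8 instance* $I(a,b)$ takes as goals the result of the $D$ steps $\mu(a_j,b_j,-a_j-b_j)$. It belongs to $\mathcal I(V_0,D)$.

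In the columns $|x|\le2r$, the robots in the $i$-th row of lane 1 have goals shifted to the right by

$$h_i(a)=\operatorname{sign}(a)\cdot|\{j:|a_j|\ge i\}| .$$

Note that $|h_i(a)|\le D$ and $\sum_ih_i(a)=a$. A balanced sum is unique up to order, so the shifts in lanes 2 and 3 are $h_i(b)$ and $h_i(-a-b)$. All other robots in these columns are idle. In particular, lane 3 reveals there only the sum $a+b$.

Let the *cut* be the line between local columns $0$ and $1$, and let $U$ be the right half of the window. The *observers* are the robots that start in $[1-r,r]\times[1-r,14r]$. What they see depends only on $a$. Let $\Phi_t(a)$ be the net number of observers that have crossed the cut rightward by time $t$.

Likewise, what the robots in $[1-r,r]\times[23r+1,37r]$ see depends only on $b$. Any other robot that can enter or leave $U$ within $T$ steps sees only idle robots and the central part of lane 3. Therefore the change in the number of robots in $U$ by time $t$ has the form

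$$\Phi_t(a)+\Phi'_t(b)+\Phi''_t(a+b). \tag{5}$$

If the observers reach their goals without colliding with each other, then

$$\Phi_0(a)=0,\qquad\Phi_T(a)=a,\qquad|\Phi_t(a)-\Phi_{t-1}(a)|\le17r. \tag{6}$$

The last bound holds because they can cross only in rows $1-2r,\dots,15r$, with one robot per row in each step.

### B. Progress Is Quantized

Let $\mathcal T\subseteq\{0,\dots,T\}$ contain $0$ and $T$. Call $(a,b)$ *consistent* if, in $I(a,b)$, the observers reach their goals without colliding with each other and (5) vanishes for all $t\in\mathcal T$. Write $J_j=\{a\in J:a+j\in J\}$. For $1\le j\le s$ we have $|J_j|\ge(D-1)w+1>N/4$.

**Lemma 8.** *If at least $99\%$ of the pairs in $J^2$ are consistent, there are integers $\kappa_t$, $t\in\mathcal T$, with the following properties.*

1. *For all but $0.08N$ values $a\in J_s$, we have $\Phi_t(a+s)-\Phi_t(a)=s\kappa_t$ for every $t\in\mathcal T$.*
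2. *We have $\kappa_0=0$ and $\kappa_T=1$. Moreover, $\kappa_{t-1}=\kappa_t$ whenever $t-1,t\in\mathcal T$.*
3. *At least $D/6$ of the times $0,\dots,T$ lie outside $\mathcal T$.*

*Proof.* Regard $\Phi,\Phi',\Phi''$ as maps into $\mathbb Z^{\mathcal T}$. Fix $1\le j\le s$. For all but $0.02N^2$ pairs $(a,b)\in J_j^2$, both $(a+j,b)$ and $(a,b+j)$ are consistent. So for some $b=\beta_j$ this holds for all but $0.08N$ values $a\in J_j$. Call these values *$j$-regular*. Subtracting the two equations from (5) gives, for every $j$-regular $a$,

$$\Phi(a+j)-\Phi(a)=\Phi'(\beta_j+j)-\Phi'(\beta_j)=:K(j).$$

Let $j<s$. Since $3\cdot0.08N<|J_{j+1}|$, there is an $a$ that is $(j+1)$-regular and $j$-regular and for which $a+j$ is $1$-regular. Hence $K(j+1)=K(j)+K(1)$. Thus $K(s)=sK(1)$, which proves property 1 with $\kappa=K(1)$.

Now take an $s$-regular $a$, so that (6) holds for $a$ and for $a+s$. The difference $\Delta_t=\Phi_t(a+s)-\Phi_t(a)$ goes from $0$ to $s$. It changes by at most $34r<s$ per step and equals $s\kappa_t$ on $\mathcal T$. This proves property 2. It also shows that $\Delta_t$ changes only in steps with an endpoint outside $\mathcal T$. Each such time belongs to two steps, so there are at least $s/(68r)>D/6$ of them. ∎

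### C. The Lower Bounds

The following proposition, with (3) and Proposition 7, completes the proof of Theorem 2.

**Proposition 9.** *There is an absolute constant $\gamma>0$ with the following property. Let $|V_0|\le\nu\le m^2/10$ and $2\le d\le m$. Suppose a range-$c$ planner solves each instance of $\mathcal I(V_0,d)$ within $T$ steps with probability at least $1-\gamma$. Then:*

*(a) $T=\Omega\big(d+(dm^2/(c^2(\nu+1)))^{1/3}\big)$;*

*(b) if $\nu\le\gamma dm$, then $T=\Omega\big(d+m/(c\sqrt{\nu+1})\big)$.*

*Proof.* Some row has at most $m/10$ vacancies and thus holds two robots at distance $\lfloor d/2\rfloor$. Exchanging their goals shows that $T\ge d/3$. After increasing $T$ by a factor of at most $3$, we may assume $T\ge d$. Use Sec. V-A with

$$r=3cT,\qquad D=d-4\lfloor d/10\rfloor\ge\max\{2,\,0.6d\}.$$

If $\nu+1>\gamma p^2$, then $cT=\Omega(m/\sqrt{\nu+1})$. This gives (b), and also (a) because $T^3\ge dT^2$. So assume $\nu+1\le\gamma p^2$. In particular $p\ge6$ and $m\le400rp$. We will prove (a) and show that $\nu\le\gamma dm$ is impossible.

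**Ring instances.** Call a strip *light* in a configuration if it has at most $dr/10$ vacancies. A *frame* consists of

- a window $X$ in the lower half and a window $Y$ in the upper half, both in the middle third of the vertical strips, and
- a vertical strip $S$ in the left third and a vertical strip $S'$ in the right third.

Its *four strips* are $S$, $S'$, and the horizontal strips of $X$ and $Y$. The frame is *admissible* if $X$ and $Y$ are free and its four strips are light at the start.

Take an admissible frame. In each of $S$ and $S'$, select the $w$ columns with the fewest vacancies among local columns $1,\dots,13r$. The $r$ unselected columns hold at most $dr/10$ vacancies, so each selected column has at most $\lfloor d/10\rfloor$. The same bound holds for the rows of lane 1 in the two horizontal strips.

For $i=1,\dots,w$, form a rectangle from the $i$-th rows of these two lanes and the $i$-th outermost selected columns of $S$ and $S'$. By the choice of local axes, the rectangles are nested and disjoint. For $a\in J$, the *ring instance* $I^\circ(a)$ asks the robots on rectangle $i$ to advance counterclockwise by $h_i(a)$ occupied positions. All other robots are idle. Its distance is at most $D+4\lfloor d/10\rfloor=d$, so it lies in $\mathcal I(V_0,d)$. The observers of $X$ see exactly what they see in a figure-8 instance with first parameter $a$. Those of $Y$ see the parameter $-a$.

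**Fixing the random string.** By Markov's inequality, some random string has all three of the following properties.

- The planner solves the instance in which all robots are idle. Call this run the *idle run*.
- In all but $300\gamma p^2$ of the free windows, it solves at least $99\%$ of the figure-8 instances.
- For all admissible frames, except for at most a $300\gamma$ fraction of all frames, it solves at least $99\%$ of the ring instances.

Indeed, these properties fail with probabilities at most $\gamma$, $1/3$, and $1/3$. Fix such a string, and call a free window *sound* if it meets the $99\%$ condition. At most $301\gamma p^2$ windows are not sound.

**Proof of (a).** For a sound window $X$, let $\mathcal T(X)$ be the set of times at which $X$ is fully occupied in the idle run. It contains $0$ and $T$.

Compare the idle run with a solved figure-8 instance in $X$. Robots that see only idle robots follow the same walks in both runs. The other robots stay inside $X$ in both runs. So $X$ holds equally many robots in the two runs at all times, and it is full at each time in $\mathcal T(X)$. Every solved pair is therefore consistent, and Lemma 8 defines $\kappa_t(X)$ for $t\in\mathcal T(X)$.

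By property 3, each sound window contains a vacancy of the idle run at no fewer than $D/6$ times. For small $\gamma$ there are at least $p^2/2$ sound windows, so $\nu T\ge Dp^2/12$. Since $p\ge m/(1200cT)$, this proves (a).

**Proof of (b).** Suppose that $\nu\le\gamma dm$. At each time, $\kappa_t$ is defined on all but $302\gamma p^2$ windows. Among the $p^2/6$ choices for the window $X$ of a frame, consider the fraction with $\kappa_t(X)=0$. It starts at $1-O(\gamma)$ and ends at $0$. By property 2, a window leaves this set only when a vacancy enters it, so the fraction falls by at most $6\gamma$ per step.

Let $t$ be the first time at which the fraction is at most $1/2$. For small $\gamma$, at least $40\%$ of the choices have $\kappa_t(X)=0$, and at least $40\%$ have a defined nonzero value. Hence, in a uniformly random frame, $\kappa_t(X)$ and $\kappa_t(Y)$ are defined and different with probability at least $0.4-O(\gamma)$.

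At any time, at most $10\nu/(dr)\le4000\gamma p$ strips in each direction are not light. So, for small $\gamma$, there is an admissible frame such that

- $\kappa_t(X)\ne\kappa_t(Y)$,
- its four strips are light at time $t$ of the idle run, and
- at least $99\%$ of its ring instances are solved.

Let $W$ consist of the vertices to the right of the cut of $X$ in the lower half of the strips and below, and to the right of the cut of $Y$ above them. Here the cuts are extended vertically. The boundary of $W$ comes near the rectangles only at the two cuts. So the only robots that can cross it and also see a non-idle robot are the observers of $X$ and $Y$. The number of robots in $W$ at time $t$ of $I^\circ(a)$ is thus

$$n(a)=\Phi^X_t(a)+\Phi^Y_t(-a)+\text{const}.$$

The map $a\mapsto-a-s$ permutes $J_s$, and $0.08N+0.08N+0.02N<|J_s|$. So there is an $a\in J_s$ such that property 1 holds for $X$ at $a$ and for $Y$ at $-a-s$, and both $I^\circ(a)$ and $I^\circ(a+s)$ are solved. For this $a$,

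$$|n(a+s)-n(a)|=s\,|\kappa_t(X)-\kappa_t(Y)|\ge s. \tag{7}$$

On the other hand, let $Z$ be the union of the four strips. Robots that see a non-idle robot stay in $Z$, both in the ring runs and in the idle run. Outside $Z$, both ring runs therefore agree with the idle run. Inside $Z$, each has as many vacancies at time $t$ as the idle run, which is at most $0.4dr$. Hence $|n(a+s)-n(a)|\le0.4dr<s$, contradicting (7). ∎

## VI. Extensions

### A. Vacancies at Unknown Positions

The sweep in Proposition 7 relies on knowing where the vacancies are. If only their spacing is known, Theorem 4 is optimal for every spacing.

**Theorem 10.** *Let $\ell\ge2$ and $2\le d\le m$. The optimal worst-case makespan of a range-$c$ planner on $\ell$-spaced instances of distance at most $d$ is $\Theta(d+\min\{\ell,m\}/c)$. The lower bound holds even for success probability $1/2$.*

*Proof.* The upper bound follows from Theorem 4 and Lemma 1. A single robot gives $T\ge d$. Fix the random string, and put $r=3cT$, $D=2$, and $V_0=\emptyset$. Form a fully occupied instance by placing an independent, uniformly random figure-8 instance in every window.

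Take $\mathcal T=\{0,\dots,T\}$. Consistency in a window depends only on its own pair $(a,b)$, and by property 3 of Lemma 8 it has probability below $0.99$. A solution keeps the grid full and so makes every window consistent. The rule thus solves the full instance with probability at most $0.99^{p^2}$. This settles the case $\ell>m$.

For $4<\ell\le m$, delete the robots that start on a uniformly random translate of the lattice $((\ell-4)\mathbb Z)^2$. Their goals are within distance $2$ of their starts, so the result is $\ell$-spaced. A failure on the full instance is exhibited by the walks of at most two robots. It persists unless one of these robots sees a deleted robot. The success probability on the new instance is therefore at most

$$0.99^{p^2}+\frac{2(2r+1)^2}{(\ell-4)^2}.$$

This is below $1/2$ unless $r=\Omega(\min\{\ell,m\})$. Averaging over the random string completes the proof. For $\ell\le4$, the bound $T\ge d$ suffices. ∎

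### B. Random Vacancies

Fix $\varepsilon\in(0,1)$. Suppose that an adversary chooses a fully occupied instance of distance at most $d$, and each robot is then deleted independently with probability $\varepsilon$.

**Theorem 11.** *For $2\le d\le m$ and sufficiently large $m$, the least makespan that a range-$c$ planner can guarantee with probability $1/2$ is $\Theta(d+\sqrt{\log m}/c)$. The constants depend only on $\varepsilon$.*

*Proof.* The instance is $\ell$-spaced except with probability at most $2m^2(1-\varepsilon)^{\ell^2}$. Theorem 4 with $\ell=O(\sqrt{\log m})$ gives the upper bound. Exchanging one pair at distance $\lfloor d/2\rfloor$ in each row gives $T=\Omega(d)$.

Now let $T\ge2$, and suppose $r=3cT$ satisfies $(1-\varepsilon)^{(6r+1)^2}\ge1/m$. Fix the random string and take the random full instance from the proof of Theorem 10. With probability $1-o(1)$, at least $p^2/200$ windows are inconsistent.

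Let $F$ be the number of robots that collide or miss their goal. At any time, at most $F$ vertices are vacant and at most $F$ are multiply occupied. An inconsistent window either has a failing observer or contains such a vertex at some time. Hence $(2T+1)F\ge p^2/200$.

Whether a robot fails is determined by the data within distance $3r$ of its start. We can select $\Omega(F/r^2)=\Omega(m^2/r^5)$ failing robots for which these neighborhoods are disjoint. Each neighborhood escapes deletion independently with probability at least $1/m$. Since $r=O(\sqrt{\log m})$, some failure survives with probability $1-o(1)$. Success probability $1/2$ therefore requires $cT=\Omega(\sqrt{\log m})$. ∎

## VII. Conclusion and Future Work

We determined, up to constant factors, how the makespan of decentralized routing on a square grid depends on the number of vacancies placed in advance. The only exception is the range $\gamma dm<\nu<C_0dm$, where the optimum lies between our two expressions. Below this range it is optimal to spread the vacancies evenly and keep each in its own region. Above it, sweeping them across the grid is optimal.

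It is open whether the transition occurs at a single value of $\nu/(dm)$. Our constants are large and our messages are unbounded, so a practical version of the sweep also remains to be found. Other natural questions concern planners that do not know $d$, higher-dimensional grids, and the well-connected environments of [1].
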